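# The Hahn–Banach depth of a Banach space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hahn–Banach theorem can be proved by lowering a sublinear functional along one vector at a time, using the auxiliary sublinear functional that underlies Simons's Hahn–Banach–Lagrange theorem. We call the least ordinal number of such steps that can make the functional linear its *depth*. We prove that the depth is always a countable ordinal or an uncountable cardinal, and that there is no other restriction. For every nonzero ordinal $\alpha$ of either kind, there is a Banach space whose norm has depth exactly $\alpha$ and on which no continuous sublinear functional has greater depth.

*Keywords:* Sublinear functional; Hahn–Banach theorems; Lexicographic maximum; Gâteaux differentiability; Tree

*Mathematics Subject Classifications:* 46A22; 46B26; 46G05; 49J52

## 1. Introduction

The main tool in Simons's proof of the Hahn–Banach–Lagrange theorem is [15, Lemma 2.2], which takes a sublinear functional and a convex set and produces a smaller "auxiliary" sublinear functional. As explained in [15, Remark 3.5], following [7] and [14], the case of a one-point set already gives the Hahn–Banach theorem, because a functional that cannot be lowered in this way is linear. That argument uses Zorn's lemma, and so conceals the number of steps. The purpose of this article is to find out how far the number of steps can be reduced when the points are chosen as well as possible.

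We call the least number of steps the *depth* of the functional. The depth of a Banach space is the supremum of the depths of its continuous sublinear functionals. Our main result, Corollary 7.2, is that *the depths of nontrivial Banach spaces are exactly the nonzero countable ordinals and the uncountable cardinals, and each of these values is attained by the norm of a space of that depth.* Thus there is a space on which three steps always suffice and two do not, and a space on which $\omega+1$ steps always suffice and $\omega$ do not. On the other hand, whatever can be linearized in $\omega_1+1$ steps can be linearized in $\omega_1$.

Section 2 contains the definitions. In section 3, we use a rearrangement argument to settle the uncountable case. Section 4 gives an upper bound for the depth in terms of a chain of subspaces.

Sections 5–7 deal with the countable case, which is the substantial one. In section 5, we construct a space from nested copies of a tree. In section 6, we study its dual ball, and in section 7 we compute its depth. Every node of the tree carries a "slot", which contains a copy of the next layer of the construction. A norming functional can improve its value on a slot to first order at a cost of second order. Having done so, it can move on to a new slot that the given vectors do not see. Consequently, each step resolves at most one layer. The nodes also keep a record of how the earlier slots were used, and this gives the matching upper bound, for all continuous sublinear functionals.

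The closest earlier work concerns a single step. A continuous sublinear functional has depth at most 1 exactly when it has a point of Gâteaux differentiability. So the Gâteaux differentiability spaces of Larman and Phelps [8] have depth at most 1. These include the separable spaces and the weakly compactly generated spaces; see [12], and [3,10] for later developments. The standard examples of nowhere differentiable norms, such as that of $\ell_1(\omega_1)$, are also in [12]. Talagrand [16] showed that an extension of $C[0,1]$ by a space $c_0(\Gamma)$ can fail to have a Gâteaux smooth renorming. We make no claim of priority for the value 2 in isolation, but we know of no earlier work on the hierarchy of values above it. The lexicographic description of convex sets goes back to Klee [6], and iterated directional derivatives in finite dimensions were studied by Nesterov [11].

Three ingredients of the construction have familiar sources. The tree is a variant of Kurepa's tree of well-ordered sets of rationals (see [17]), and such trees were used to construct nonsmooth Banach spaces in [1,5]. The norm is defined implicitly, as in [4]. The coding of functionals by coordinates is in the spirit of [2,9].

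Scalars are real throughout, and we work in ZFC.

## 2. The auxiliary sublinear functional and depth

Let $E$ be a vector space and $S:E\to\mathbb R$ be sublinear. Write $K(S)$ for the set of linear functionals $L\le S$. This set is convex and compact in the topology of pointwise convergence. By the Hahn–Banach theorem, $S$ is its pointwise maximum, so $S$ is linear exactly when $K(S)$ is a singleton.

The largest subspace on which $S$ is linear is
$$N(S):=\{x\in E: S(x)+S(-x)=0\}.$$
It can only grow when $S$ is lowered, and it is closed if $E$ is normed and $S$ is continuous.

Let $D\subset E$ be nonempty and convex, with $m:=\inf_D S\in\mathbb R$, and put
$$S^D(x):=\inf_{d\in D,\ \mu>0}\,[S(x+\mu d)-\mu m].\tag{2.1}$$
By [15, Lemma 2.2], $S^D$ is sublinear, $S^D\le S$, and $-S^D(-d)\ge m$ for all $d\in D$. We write $S^d$ when $D=\{d\}$. Then $S^d$ is the directional derivative of $S$ at $d$, and $d\in N(S^d)$.

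**Definition 2.1** Given a sequence $(d_\xi)_{\xi<\beta}$ in $E$, indexed by an ordinal $\beta$, put
$$S_0:=S,\qquad S_{\xi+1}:=(S_\xi)^{d_\xi},\qquad S_\xi:=\inf_{\eta<\xi}S_\eta\quad(\xi\text{ a limit}).$$
These functionals decrease and are bounded below by $x\mapsto -S(-x)$, so they are real valued and sublinear. The *depth* of $S$, written $\operatorname{dp}S$, is the least $\beta$ for which some such sequence makes $S_\beta$ linear. It exists, since a sequence that lists all of $E$ gives $N(S_\beta)=E$. For a Banach space $E$, let
$$\operatorname{dp}E:=\sup\{\operatorname{dp}S: S\text{ is continuous and sublinear on }E\}.$$

**Lemma 2.2** *The set $K(S_\beta)$ consists of those $L\in K(S)$ for which $(L(d_\xi))_{\xi<\beta}$ is lexicographically greatest. If it is a singleton, then its element is an extreme point of $K(S)$.*

*Proof* If $L\le S^d$ is linear, then $L(d)\ge -S^d(-d)\ge S(d)$. Conversely, if $L\in K(S)$ and $L(d)=S(d)$, then (2.1) gives $L\le S^d$ (compare [15, Remark 2.5]). Thus $K(S_{\xi+1})$ is the set on which $L\mapsto L(d_\xi)$ attains its maximum over $K(S_\xi)$. At a limit $\xi$, we have $K(S_\xi)=\bigcap_{\eta<\xi}K(S_\eta)$. The first assertion follows by induction, as does the fact that each $K(S_\xi)$ is an extreme subset of $K(S)$. ∎

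When $K(S_\beta)=\{L\}$, we say that the sequence *selects* $L$ from $K(S)$.

## 3. Uncountable depth

**Theorem 3.1** *Let $S$ be a sublinear functional on a vector space. If $\operatorname{dp}S$ is uncountable, then it is a cardinal.*

*Proof* Suppose that $(d_\xi)_{\xi<\beta}$ selects $L$, and that $\kappa:=|\beta|$ is uncountable. We shall find a sequence of length at most $\kappa$ that selects $L$. For $I\subset\beta$, let
$$K[I]:=\{L'\in K(S): L'(d_\eta)=L(d_\eta)\text{ for all }\eta\in I\}.$$
Then $K(S_\xi)=K[\{\eta:\eta<\xi\}]$.

For $\xi<\beta$ and $n\ge1$, the compact set
$$\{L'\in K(S):L'(d_\xi)\ge L(d_\xi)+1/n\}$$
misses $K(S_\xi)$. Hence it misses $K[I]$ for some finite set $I$ of ordinals below $\xi$. Taking the union over $n$, we obtain a countable set $I_\xi$ of ordinals below $\xi$ such that $L$ maximizes evaluation at $d_\xi$ over $K[I_\xi]$.

Every $\xi<\beta$ belongs to a countable set $J_\xi\subset\beta$ with the property that $I_\eta\subset J_\xi$ whenever $\eta\in J_\xi$. Enumerate $\beta$ in order type $\kappa$, and replace each $\xi$ in this enumeration by the members of $J_\xi$ in increasing order. Every position in the resulting list has fewer than $\kappa$ predecessors, so the list has length at most $\kappa$. Furthermore, each occurrence of an index $\eta$ is preceded by all of $I_\eta$.

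Apply Definition 2.1 to the corresponding list of vectors. We claim that the set of linear minorants at each stage is $K[I]$, where $I$ is the set of indices listed so far. This is preserved at limits. If $\eta$ is the next index, then $L\in K[I]\subset K[I_\eta]$, so the next set is $K[I\cup\{\eta\}]$. This proves the claim, and the process ends with $K[\beta]=\{L\}$. ∎

**Example 3.2** Let $\kappa$ be an uncountable cardinal. Then both $\ell_1(\kappa)$ and its norm have depth $\kappa$. Indeed, the sequence of unit vectors linearizes every continuous sublinear $S$, since $N(S_\kappa)$ is a closed subspace that contains them. On the other hand, fewer than $\kappa$ vectors all vanish at some coordinate. That coordinate of a lexicographic maximizer in the unit ball of $\ell_\infty(\kappa)$ can be changed freely within $[-1,1]$.

## 4. An upper bound

We use the fact that $c_0(\Gamma)$ is an Asplund space, so that every continuous convex function on it has a point of Gâteaux differentiability [12, Chapter 2].

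**Lemma 4.1** *Let $(E_\xi)_{\xi\le\alpha}$ be an increasing family of closed subspaces of a Banach space $E$, with $E_0=\{0\}$, $E_\alpha=E$, and $E_\xi=\overline{\bigcup_{\eta<\xi}E_\eta}$ at limits. Suppose that, for each $\xi<\alpha$, there is a bounded linear operator with dense range from some $c_0(\Gamma)$ into $E_{\xi+1}/E_\xi$. Then $\operatorname{dp}E\le\alpha$.*

*Proof* Let $S$ be continuous and sublinear. We choose the $d_\xi$ recursively so that $E_\xi\subset N(S_\xi)$. This inclusion is automatic at $0$ and at limits.

Suppose that it holds at $\xi$, and take $L\in K(S_\xi)$. Then $S_\xi-L$ is sublinear and vanishes on $E_\xi$, so it induces a continuous sublinear functional $U$ on $E/E_\xi$. Let $J:c_0(\Gamma)\to E_{\xi+1}/E_\xi$ be the given operator. Choose $z$ such that $(U\circ J)^z$ is linear, and let $d_\xi\in E_{\xi+1}$ represent $Jz$. If $x$ represents $Jw$, then (2.1) gives
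$$S_{\xi+1}(x)-L(x)=(U\circ J)^z(w).$$
Thus the closed subspace $N(S_{\xi+1})$ contains a dense subset of $E_{\xi+1}$. ∎

## 5. The construction

Fix a countable ordinal $\alpha\ge1$ and numbers $\delta_\xi>0$ $(\xi<\alpha)$ with sum at most 1. For $\xi\le\zeta\le\alpha$, put
$$\Delta(\xi,\zeta):=\exp\Big(\sum_{\xi\le\eta<\zeta}\delta_\eta\Big)\le 3.$$
If $\zeta$ is a limit, then $\Delta(\xi,\zeta)\to1$ as $\xi\uparrow\zeta$. Fix also a set $\Lambda$ of cardinality $2^{\mathfrak c}$, where $\mathfrak c:=2^{\aleph_0}$.

**Definition 5.1** Let $\mathcal T$ be the set of all transfinite sequences $t$ of pairs $(\varepsilon,\lambda)\in\,]0,\infty[\,\times\Lambda$ for which the sum $c(t)$ of the squares of the first components is finite. Such sequences have countable length, and the empty sequence is included. We call them *nodes*, and order them by extension.

Let $\mathcal T^+$ be the set of nodes that have a last term. For $s\in\mathcal T^+$, this term is denoted by $(\varepsilon_s,\lambda_s)$, and $s^-$ is the node obtained by deleting it. Thus $c(s)=c(s^-)+\varepsilon_s^2$. Every node is the union of the members of $\mathcal T^+$ that it extends.

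**Definition 5.2** For $\xi\le\zeta\le\alpha$, an *address from $\xi$ to $\zeta$* is a family $a=(t_\eta)_{\xi\le\eta<\zeta}$ of nodes. Juxtaposition denotes concatenation of addresses, and a node is identified with an address of length one.

Let $\Gamma_\xi$ consist of all families $as$, where $a$ is an address from $\xi$ to some $\zeta<\alpha$ and $s\in\mathcal T^+$. We call $\zeta$ the *level* of $as$. Thus $\Gamma_\alpha=\emptyset$ and, for $\xi<\alpha$, the set $\Gamma_\xi$ is the disjoint union of $\mathcal T^+$ and the *slots* $t\Gamma_{\xi+1}$ $(t\in\mathcal T)$.

Let $V_\xi$ be the space of finitely supported real functions on $\Gamma_\xi$, with unit vectors $\mathbf 1_\gamma$. We identify linear functionals on $V_\xi$ with arbitrary real functions on $\Gamma_\xi$. For an address $a$ from $\xi$ to $\zeta$, define linear maps $i_a:V_\zeta\to V_\xi$ and $\pi_a:V_\xi\to V_\zeta$ by
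$$i_a\mathbf 1_\gamma:=\mathbf 1_{a\gamma},\qquad (\pi_ax)(\gamma):=x(a\gamma).$$

The sets $\mathcal T$ and $\Gamma_\xi$ have cardinality at most $2^{\mathfrak c}$. Since $(2^{\mathfrak c})^{\mathfrak c}=2^{\mathfrak c}$, there are at most $2^{\mathfrak c}$ real functions on $\Gamma_{\xi+1}$ whose support has cardinality at most $\mathfrak c$. For each $\xi<\alpha$, fix a map $r_\xi$ from $\Lambda$ onto this set of functions that takes every value uncountably often. When $\xi$ is understood, we write $\delta:=\delta_\xi$ and $r_s:=r_\xi(\lambda_s)$. The functional $r_s$ is the *record* kept at $s$.

Let $\xi<\alpha$, $t\in\mathcal T$ and $\varepsilon\ge0$, and let $v$ be a linear functional on $V_{\xi+1}$. Define a linear functional $\varphi(t,\varepsilon,v)$ on $V_\xi$ by
$$
\begin{aligned}
\langle x,\varphi(t,\varepsilon,v)\rangle:=e^{-c(t)-\varepsilon^2}\Big[&\sum_{s\in\mathcal T^+,\ s\le t}\Big(x(s)+e^{c(s^-)+\delta\varepsilon_s}\langle\pi_{s^-}x,r_s\rangle\Big)\\
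&+e^{c(t)+\delta\varepsilon}\langle\pi_tx,v\rangle\Big].
\end{aligned}\tag{5.1}
$$
Only finitely many terms are nonzero. It is immediate from (5.1) that
$$\varphi(t,\varepsilon,v)=e^{-\varepsilon^2}\big[\varphi(t,0,0)+e^{\delta\varepsilon}\,v\circ\pi_t\big],\qquad \varphi(t,0,0)\circ i_t=0,\tag{5.2}$$
and that, for $s\in\mathcal T^+$,
$$\langle x,\varphi(s,0,0)\rangle=\langle x,\varphi(s^-,\varepsilon_s,r_s)\rangle+e^{-c(s)}x(s).\tag{5.3}$$

For $u\le t$, consider the total coefficient in (5.1) of the pairing that involves $\pi_ux$. Put $\varepsilon':=\varepsilon$ if $u=t$, and $\varepsilon':=\varepsilon_s$ if $u=s^-$ with $s\le t$. Then this coefficient is
$$e^{c(u)+\delta\varepsilon'-c(t)-\varepsilon^2}\le e^{\delta\varepsilon'-\varepsilon'^2}\le e^{\delta}.\tag{5.4}$$

**Definition 5.3** A *system* is a family $p=(p_\xi)_{\xi\le\alpha}$, where $p_\xi$ is a seminorm on $V_\xi$. Systems are ordered pointwise. A node $t$ is *admissible at $\xi$* for $p$ if $r_\xi(\lambda_s)\in K(p_{\xi+1})$ for all $s\in\mathcal T^+$ with $s\le t$. An address $(t_\eta)$ is admissible if each $t_\eta$ is admissible at $\eta$. Put $\Phi(p)_\alpha:=0$ and, for $\xi<\alpha$,
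$$\Phi(p)_\xi(x):=\sup\big\{|\langle x,\varphi(t,\varepsilon,v)\rangle|:\ t\text{ admissible at }\xi,\ \varepsilon\ge0,\ v\in K(p_{\xi+1})\big\}.$$

By (5.1) and (5.4),
$$\Phi(p)_\xi(\mathbf 1_s)\le1\quad(s\in\mathcal T^+),\qquad \Phi(p)_\xi(i_tx)\le e^{\delta_\xi}p_{\xi+1}(x)\quad(t\in\mathcal T).\tag{5.5}$$
So $\Phi(p)$ is again a system. Increasing $p$ enlarges the set over which the supremum is taken, so $\Phi$ is order preserving. Finally, (5.2) gives $\varphi(t,0,v)-\varphi(t,0,-v)=2v\circ\pi_t$, and therefore
$$p_{\xi+1}(\pi_tx)\le\Phi(p)_\xi(x)\quad\text{if }t\text{ is admissible at }\xi.\tag{5.6}$$

Since $\Phi(p)_\xi$ depends on $p_{\xi+1}$, we cannot solve $p=\Phi(p)$ by recursion when $\alpha$ is infinite. We use a fixed point argument instead.

**Lemma 5.4** *There is a system $p$ with $p=\Phi(p)$ such that, for every address $a$ from $\xi$ to $\zeta$,*
$$p_\xi(i_ax)\le\Delta(\xi,\zeta)\,p_\zeta(x)\qquad(x\in V_\zeta)\tag{5.7}$$
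*and, if $a$ is admissible,*
$$p_\zeta(\pi_ax)\le p_\xi(x)\qquad(x\in V_\xi).\tag{5.8}$$

*Proof* Let $\mathcal P$ be the set of systems that satisfy (5.7) and $p\le\Phi(p)$. It contains the zero system. By (5.5) and (5.7), every $p\in\mathcal P$ satisfies $p_\xi(\mathbf 1_\gamma)\le3$ for all $\gamma\in\Gamma_\xi$. So the pointwise supremum of $\mathcal P$ is a system, which we now call $p$. It satisfies (5.7), and $p\le\Phi(p)$ because $\Phi$ preserves order. Thus $p$ is the greatest member of $\mathcal P$.

We have $\Phi(p)\le\Phi(\Phi(p))$. Also, if $a=ta'$ is a nonempty address from $\xi$ to $\zeta$, then
$$\Phi(p)_\xi(i_ax)\le e^{\delta_\xi}p_{\xi+1}(i_{a'}x)\le\Delta(\xi,\zeta)p_\zeta(x)\le\Delta(\xi,\zeta)\Phi(p)_\zeta(x).$$
Hence $\Phi(p)\in\mathcal P$, and so $\Phi(p)=p$.

To prove (5.8), let $q_\xi(x)$ be the supremum of $p_\zeta(\pi_ax)$ over all $\zeta\ge\xi$ and all addresses $a$ from $\xi$ to $\zeta$ that are admissible for $p$. This is at most $3\sum_\gamma|x(\gamma)|$, so $q$ is a system. The empty address shows that $q\ge p$. It suffices to prove that $q\in\mathcal P$.

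For the empty address, we have $p_\xi=\Phi(p)_\xi\le\Phi(q)_\xi$. If $a=ta'$ is admissible for $p$, then $t$ is admissible for $q$, and (5.6) gives
$$p_\zeta(\pi_ax)\le q_{\xi+1}(\pi_tx)\le\Phi(q)_\xi(x).$$
Thus $q\le\Phi(q)$.

Now let $b$ be any address from $\xi$ to $\eta$, let $x\in V_\eta$, and let $a$ be an admissible address from $\xi$ to $\zeta$. Then $\pi_ai_bx=0$ unless one of $a,b$ extends the other. If $b=ab'$, then
$$p_\zeta(\pi_ai_bx)=p_\zeta(i_{b'}x)\le\Delta(\xi,\eta)q_\eta(x).$$
If $a=ba'$, then
$$p_\zeta(\pi_ai_bx)=p_\zeta(\pi_{a'}x)\le q_\eta(x).$$
So $q$ satisfies (5.7), as required. ∎

We fix this system $p$, and from now on "admissible" refers to it. Let $X_\xi$ be the completion of $V_\xi/\ker p_\xi$, and let $B_\xi$ be the unit ball of $X_\xi^*$. We identify $B_\xi$ with $K(p_\xi)$. On this set, the weak* topology is that of pointwise convergence on $\Gamma_\xi$.

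By Lemma 5.4, each $i_a$ induces a bounded operator $X_\zeta\to X_\xi$. For admissible $a$, the map $\pi_a$ induces a contraction $X_\xi\to X_\zeta$, and $\pi_ai_a$ is the identity. For $k\in X_\xi^*$ and any address $a$ from $\xi$ to $\zeta$, we write $k_a:=k\circ i_a$. Then
$$\|k_a\|\le\Delta(\xi,\zeta)\|k\|.\tag{5.9}$$

If $\xi<\alpha$, then $B_\xi\ne\{0\}$. Indeed, a node $s$ of length one with $r_s=0$ is admissible, and $\varphi(s,0,0)\ne0$.

## 6. The dual balls

Throughout this section, $\xi<\alpha$. Enumerate the positive rationals as $(\rho_n)_{n\ge1}$, and put
$$A_n:=\{s\in\mathcal T^+: c(s^-)<\rho_n\le c(s)\}.$$
These sets cover $\mathcal T^+$, and no two distinct members of the same $A_n$ are comparable.

Part (b) of the next lemma is the reason for keeping records.

**Lemma 6.1** *Let $k\in X_\xi^*$.*

(a) *For each $n$, we have $\sum_{s\in A_n}|k(s)|\le\|k\|$.*

(b) *If $F\subset\mathcal T$, and $k(s)=0$ whenever $s\in\mathcal T^+$ and $s^-\in F$, then $\sum_{u\in F}\|k_u\|\le e^{\delta_\xi}\|k\|$.*

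*Proof* (a) If $x\in V_\xi$ is supported by $A_n$, then at most one term in (5.1) is nonzero. Hence $p_\xi(x)\le\max_s|x(s)|$, and (a) follows.

(b) We may suppose that $F$ is finite. For $u\in F$, choose $x_u\in V_{\xi+1}$ with $p_{\xi+1}(x_u)\le1$. Let $G$ be the finite set of all $s\in\mathcal T^+$ such that $s^-\in F$ and $s\le u$ for some $u\in F$. Put
$$x:=\sum_{u\in F}i_ux_u-\sum_{s\in G}e^{c(s^-)+\delta\varepsilon_s}\langle x_{s^-},r_s\rangle\,\mathbf 1_s.$$

Consider (5.1) for this $x$, with $t$ admissible and $v\in B_{\xi+1}$. The summands indexed by $s\in G$ vanish. A summand indexed by $s\notin G$ can be nonzero only if $s^-\in F$ and no member of $F$ extends $s$. In that case $s^-$ is the greatest member of $F$ that $t$ extends, and $t\notin F$. The final term of (5.1) can be nonzero only if $t\in F$.

Thus at most one term survives, and it is a multiple of the pairing of some $x_u$ with an element of $B_{\xi+1}$. By (5.4), $p_\xi(x)\le e^{\delta}$. Since $k$ vanishes on $G$,
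$$\sum_{u\in F}\langle x_u,k_u\rangle=\langle x,k\rangle\le e^\delta\|k\|.$$
Now take the supremum over the $x_u$. ∎

**Corollary 6.2** *Every $k\in X_\xi^*$ has support of cardinality at most $\mathfrak c$. Consequently, each $v\in B_{\xi+1}$ is equal to $r_\xi(\lambda)$ for uncountably many $\lambda\in\Lambda$.*

*Proof* By Lemma 6.1(a), the set $H:=\{s\in\mathcal T^+:k(s)\ne0\}$ is countable. Lemma 6.1(b), with $F:=\mathcal T\setminus\{s^-:s\in H\}$, then shows that $k_t\ne0$ for only countably many nodes $t$. The same conclusions hold for every $k_a$.

Call an address $a$ *active* if $k_a\ne0$. Initial segments of active addresses are active, and an active address has countably many active extensions by one node. Enumerating these extensions, we can code each active address from $\xi$ to $\zeta$ by a map from the countable interval $[\xi,\zeta[$ into $\mathbb N$. So there are at most $\mathfrak c$ active addresses. For each of them, $k(as)\neq0$ for only countably many $s\in\mathcal T^+$.

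This proves the first assertion. The second follows on applying it at $\xi+1$, the case $\xi+1=\alpha$ being trivial. ∎

**Lemma 6.3** *Every extreme point of $B_\xi$ has the form $\pm\varphi(t,\varepsilon,v)$, where $t$ is admissible at $\xi$, $\varepsilon\ge0$ and $v\in B_{\xi+1}$.*

*Proof* Let $W$ be the set of all $\theta\varphi(t,\varepsilon,v)$ with $|\theta|\le1$ and $t,\varepsilon,v$ as in the statement. Since $p=\Phi(p)$, the weak* closed convex hull of $W$ is $B_\xi$. We shall prove that $W$ is weak* compact. Milman's theorem [13, Theorem 3.25] then shows that every extreme point of $B_\xi$ lies in $W$. An extreme point must have $|\theta|=1$, because $B_\xi$ is symmetric and is not $\{0\}$.

Take a universal net $\theta_j\varphi(t_j,\varepsilon_j,v_j)$ in $W$, chosen so that the net of parameters is also universal, and let $k\in B_\xi$ be its limit. Put
$$C_j:=c(t_j)+\varepsilon_j^2,\qquad C:=\lim_j C_j\in[0,\infty].$$

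Suppose first that $C=\infty$. The coefficient of $x(s)$ in (5.1) is at most $e^{-C_j}$, and the coefficient belonging to a fixed slot $u$ is at most $\exp(c(u)+\delta\sqrt{C_j}-C_j)$. Both tend to 0, so $k=0\in W$.

Suppose now that $C<\infty$. Let $P$ be the set of $s\in\mathcal T^+$ such that $s\le t_j$ eventually. This is a chain of admissible nodes, it is closed downwards in $\mathcal T^+$, and $c\le C$ on it. Its union $t$ is therefore an admissible node, and $P=\{s\in\mathcal T^+:s\le t\}$.

If a node $u$ satisfies $u\le t_j$ eventually, then all the members of $\mathcal T^+$ that it extends lie in $P$, and so $u\le t$. Hence the coordinates and slots belonging to nodes $u\not\le t$ contribute nothing to $k$. The summands in (5.1) indexed by $s\in P$ are eventually present, and do not depend on $j$.

It remains to consider the slot $t$. Put
$$(\varepsilon_j',v_j'):=\begin{cases}(\varepsilon_j,v_j)&\text{if }t_j=t,\\ (\varepsilon_s,r_s)&\text{if }t=s^-\text{ and }s\le t_j,\\ (0,0)&\text{if }t\not\le t_j.\end{cases}$$
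Let $\varepsilon:=\lim_j\varepsilon_j'$, and let $v\in B_{\xi+1}$ be the weak* limit of $v_j'$. One of the three cases holds eventually, and in each case $C\ge c(t)+\varepsilon^2$. (In the third, use $c(t)=\sup_{s\in P}c(s)$.) Passing to the limit in (5.1),
$$k=\big(\lim_j\theta_j\big)\,e^{c(t)+\varepsilon^2-C}\,\varphi(t,\varepsilon,v)\in W.\qquad∎$$

## 7. Spaces of prescribed depth

**Theorem 7.1** *Let $\alpha\ge1$ be a countable ordinal, and let $E:=X_0$ be the Banach space constructed in section 5. Then:*

(a) *$E$ has a chain $(E_\xi)_{\xi\le\alpha}$ as in Lemma 4.1. In particular, every continuous sublinear functional on $E$ has depth at most $\alpha$.*

(b) *The norm of $E$ has depth exactly $\alpha$.*

*Proof* (a) Let $E_\xi$ be the closed linear span of the vectors $\mathbf 1_\gamma$, where $\gamma\in\Gamma_0$ has level less than $\xi$. We first prove that
$$k\in E_\xi^\perp\quad\Longrightarrow\quad\sum_a\|k_a\|\le\Delta(0,\xi)\|k\|,\tag{7.1}$$
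where $a$ runs over the addresses from $0$ to $\xi$.

This is trivial for $\xi=0$. If $k\in E_{\xi+1}^\perp$, then each $k_a$ in (7.1) vanishes on $\mathcal T^+$. Lemma 6.1(b), with $F=\mathcal T$, therefore gives the step from $\xi$ to $\xi+1$.

If $\xi$ is a limit, take distinct addresses $a_1,\dots,a_m$ from $0$ to $\xi$. Their restrictions $a_j|\eta$ to $[0,\eta[$ are distinct for some $\eta<\xi$. By (5.9) and the inductive hypothesis,
$$\sum_j\|k_{a_j}\|\le\Delta(\eta,\xi)\sum_j\|k_{a_j|\eta}\|\le\Delta(0,\xi)\|k\|.$$
This proves (7.1).

Now let $\xi<\alpha$. For each $s\in\mathcal T^+$, choose $n(s)$ with $s\in A_{n(s)}$. By Lemma 6.1(a) and (7.1), every $k\in E_\xi^\perp$ satisfies
$$\sum_a\sum_{s\in\mathcal T^+}2^{-n(s)}|k(as)|\le\sum_a\|k_a\|\le3\|k\|.$$
Let $\Gamma$ be the set of members of $\Gamma_0$ of level $\xi$. The last inequality shows that
$$\mathbf 1_{as}\mapsto2^{-n(s)}\mathbf 1_{as}+E_\xi$$
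extends to a bounded operator from $c_0(\Gamma)$ into $E_{\xi+1}/E_\xi$. Its range is dense, which proves (a).

(b) By (a) and Lemma 2.2, it suffices to show that no sequence $(d_\zeta)_{\zeta<\beta}$ with $\beta<\alpha$ selects an element of $B_0$. Suppose, on the contrary, that such a sequence selects $k$. For $\xi\le\beta$, we shall construct admissible addresses $a=a(\xi)$ from $0$ to $\xi$, each extending the earlier ones, such that:

1. $k_a\in B_\xi$;
2. $k+(w-k_a)\circ\pi_a\in B_0$ for all $w\in B_\xi$;
3. $\pi_ad_\zeta=0$ for all $\zeta<\xi$.

Condition 2 says that the contents of $k$ at the address $a$ can be replaced by any element of $B_\xi$. Since $\pi_a$ is surjective, different $w$ give different functionals. So conditions 1 and 2 imply that
$$(\pi_ad_\zeta)_{\zeta<\beta}\text{ selects }k_a\text{ from }B_\xi.\tag{7.2}$$
When $\xi=\beta$, all the vectors in (7.2) are zero by condition 3, whereas $B_\beta$ is not a singleton. This will be the required contradiction.

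For $\xi=0$, take the empty address.

*The successor step.* Suppose that $a=a(\xi)$ has been found, with $\xi<\beta$. By (7.2), Lemma 2.2 and Lemma 6.3,
$$k_a=\theta\varphi(t,\varepsilon,v),$$
where $\theta=\pm1$, $t$ is admissible at $\xi$, $\varepsilon\ge0$ and $v\in B_{\xi+1}$.

We claim that $\varepsilon=0$. There is a countable set $\Gamma'\subset\Gamma_\xi$ such that all the vectors $\pi_ad_\zeta$ $(\zeta<\beta)$ lie in the closed span of $\{\mathbf 1_\gamma:\gamma\in\Gamma'\}$. If $\varepsilon>0$, then Corollary 6.2 provides $s\in\mathcal T^+\setminus\Gamma'$ with
$$s^-=t,\qquad\varepsilon_s=\varepsilon,\qquad r_s=v.$$
This node is admissible, so $\theta\varphi(s,0,0)\in B_\xi$. By (5.3), this functional differs from $k_a$ at the coordinate $s$ and nowhere else. It therefore agrees with $k_a$ on every $\pi_ad_\zeta$, contradicting (7.2). This proves the claim.

Put $a(\xi+1):=at$. By (5.2), $k_{at}=\theta v\in B_{\xi+1}$, which is condition 1. For $w\in B_{\xi+1}$, we have
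$$k_a+(w-k_{at})\circ\pi_t=\theta\varphi(t,0,\theta w)\in B_\xi.$$
So condition 2 for $at$ follows from condition 2 for $a$.

For condition 3, we need only show that $\pi_td=0$, where $d:=\pi_ad_\xi$. The vectors that precede $d$ in (7.2) are zero, so $k_a$ maximizes $\langle d,\cdot\rangle$ over $B_\xi$. Put
$$b:=\langle d,\theta\varphi(t,0,0)\rangle,\qquad \rho:=\|\pi_td\|.$$
By (5.2), $\langle d,k_a\rangle\le b+\rho$. Choose $w\in B_{\xi+1}$ with $\langle\pi_td,w\rangle=\rho$. Then, as $\tau\downarrow0$,
$$\langle d,\theta\varphi(t,\tau,\theta w)\rangle=e^{-\tau^2}\big(b+e^{\delta_\xi\tau}\rho\big)=b+\rho+\delta_\xi\rho\,\tau+O(\tau^2).$$
These functionals belong to $B_\xi$, so maximality forces $\rho=0$.

*The limit step.* Let $\xi\le\beta$ be a limit, and let $a$ be the union of the $a(\eta)$ for $\eta<\xi$. This address is admissible, and condition 3 is inherited from the earlier stages. By (5.9),
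$$\|k_a\|\le\Delta(\eta,\xi)\|k_{a(\eta)}\|\le\Delta(\eta,\xi).$$
Letting $\eta\uparrow\xi$ gives condition 1.

Finally, let $w\in B_\xi$. For $\eta<\xi$, write $a=a(\eta)a'$. By (5.8), $w\circ\pi_{a'}\in B_\eta$. Condition 2 at stage $\eta$ now gives $k^\eta\in B_0$ that agrees with $k$ outside $a(\eta)\Gamma_\eta$ and satisfies
$$k^\eta(a\gamma)=w(\gamma)\qquad(\gamma\in\Gamma_\xi).$$
The sets $a(\eta)\Gamma_\eta$ decrease to $a\Gamma_\xi$. Hence $k^\eta$ converges pointwise to $k+(w-k_a)\circ\pi_a$, which therefore lies in $B_0$. This gives condition 2, and completes the proof. ∎

We can now give the complete list of depths.

**Corollary 7.2** *For an ordinal $\alpha\ge1$, the following are equivalent:*

(a) *$\alpha$ is countable or is a cardinal;*

(b) *$\alpha$ is the depth of a sublinear functional on some vector space;*

(c) *$\alpha$ is the depth of a Banach space;*

(d) *there is a Banach space $E$ such that $\operatorname{dp}E=\operatorname{dp}\|\cdot\|=\alpha$.*

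*Proof* Theorem 7.1 and Example 3.2 show that (a) implies (d). Clearly (d) implies (b) and (c). Theorem 3.1 shows that (b) implies (a). It also shows that (c) implies (a), since a supremum of countable ordinals and cardinals is again a countable ordinal or a cardinal. ∎

Our next result shows that the natural estimate for extensions is sharp for countable depths.

**Corollary 7.3** *If $F$ is a closed subspace of a Banach space $E$, then*
$$\operatorname{dp}E\le\operatorname{dp}F+\operatorname{dp}(E/F),$$
*where the sum is the ordinal sum. For all nonzero countable ordinals $\beta$ and $\gamma$, there are $E$ and $F$ with $\operatorname{dp}F\le\beta$, $\operatorname{dp}(E/F)\le\gamma$ and $\operatorname{dp}E=\beta+\gamma$.*

*Proof* Let $S$ be continuous and sublinear on $E$. By (2.1), steps along vectors in $F$ commute with restriction to $F$. So, in at most $\operatorname{dp}F$ steps, we reach a functional $S'$ that is linear on $F$. For $L\in K(S')$, the functional $S'-L$ factors through $E/F$. Lifting a sequence that linearizes the induced functional proves the inequality.

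For the second assertion, take $\alpha:=\beta+\gamma$ and $F:=E_\beta$ in Theorem 7.1. Now apply Lemma 4.1 to the chains $(E_\xi)_{\xi\le\beta}$ and $(E_{\beta+\xi}/F)_{\xi\le\gamma}$. ∎

**Remark 7.4** Our lower bounds concern the one-point sets used in [15, Remark 3.5]. They also measure the additional strength of the general convex sets allowed in [15, Lemma 2.2]: *each norm $S$ in Theorem 7.1 is made linear by a single application of (2.1) with a norm compact convex set $D$.*

To see this, take a countable sequence that selects $L$. Its first nonzero term $d$ satisfies $L(d)=\|d\|$. List all its terms as $(y_n)_{n\ge1}$, with repetitions if necessary. Choose $\mu_n>0$ such that
$$x_n:=\mu_n\big(y_n-L(y_n)d/\|d\|\big)\to0,$$
and put $D:=d+\overline{\operatorname{conv}}\{\pm x_n:n\ge1\}$. This set is compact and contains $d$, and $L=\|d\|$ on it. Hence $\inf_DS=\|d\|$.

If $L'\in K(S^D)$, then $\|L'\|\le1$ and $L'\ge\|d\|$ on $D$. It follows that $L'(d)=\|d\|$ and $L'(x_n)=0$ for all $n$. Thus $L'(y_n)=L(y_n)$ for all $n$, and so $L'=L$. Therefore $S^D=L$.

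**Problem 7.5** For $\alpha\ge2$, the spaces in Theorem 7.1 are necessarily nonseparable, and our construction gives density at most $2^{\mathfrak c}$. Can it be proved in ZFC that every countable ordinal $\alpha\ge2$ is the depth of a Banach space of density $\aleph_1$?
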